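# What Is Lost by Ignoring Changes in the Arc Sequence in Real-Time Optimization of Input-Affine Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Real-time optimization of batch processes usually retains the nominal sequence of arcs and adjusts it to meet the active constraints. This paper determines what is lost when a parametric variation of size $\eta$ changes the optimal sequence. The systems are smooth and input-affine, with input bounds and with terminal constraints that satisfy a rank condition. Pure state path constraints are excluded, but the number of arcs may be infinite. Three results are proved. First, the loss is $O(\eta^2)$ for almost every nominal parameter, without uniqueness or second-order assumptions. Second, for a single input, quadratic growth of the cost in the integrated input is equivalent to an explicit second-order condition. For several commuting inputs this condition remains sufficient, and at a unique nominal optimum it guarantees an $O(\eta^2)$ loss. Third, if in addition the inputs of the perturbed plant commute, the coefficient of $\eta^2$ gained by detecting new arcs is determined exactly. It vanishes unless a switching function has a zero at a time around which the input stays on one bound.

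**Keywords:** Real-time optimization; dynamic optimization; singular arcs; second-order conditions; input adaptation; optimality loss.

## 1. INTRODUCTION

The optimal input of a batch process typically consists of arcs on which it sits at a bound and of interior, or singular, arcs. Tracking of the necessary conditions of optimality takes this sequence from a nominal model and adjusts junction times and interior arcs from measurements (Srinivasan and Bonvin [2007]). The method presumes that plant and model have the same optimal sequence.

For static problems, Deshpande et al. [2011] asked how much the corresponding presumption matters. They concluded that enforcing the strictly active nominal constraints limits the loss to $O(\eta^2)$, even if the active set changes. Their argument needs the optimum to move by $O(\eta)$, which uniqueness alone does not ensure: for the cost $u^4-\eta u$ the loss has order $\eta^{4/3}$. The role of constraints in input adaptation is studied further in Deshpande [2012].

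For dynamic problems whose Hamiltonian is strongly convex in the input, quadratic loss estimates and sensitivity results under changes of structure are available (Maamria et al. [2020], Bonnans and Hermant [2006]). Feed rates and heat duties, however, enter the balance equations linearly. For such systems, second-order theory has been developed one structure at a time:

- singular inputs (Goh [1966], Dmitruk [1977]);
- bang-bang inputs (Sarychev [1997], Milyutin and Osmolovskii [1998], Agrachev et al. [2002]);
- finite concatenations of both with regular junctions (Aronna et al. [2012]).

The sensitivity results of Felgenhauer [2013] and Poggiolini and Stefani [2013] concern a regular bang-singular-bang sequence. Hölder estimates are known for linear systems (Quincampoix and Veliov [2013]). Conditions that do not refer to a structure are either only sufficient (Casas [2012], for elliptic equations) or involve an abstract curvature term, which has been evaluated for nondegenerate bang-bang inputs (Christof and Wachsmuth [2018]).

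Arcs are created and destroyed precisely where these regularity hypotheses fail. The question is therefore whether the quadratic law survives *without any hypothesis on the arcs*, and which changes are worth detecting.

Under a rank condition on the terminal constraints, Theorem 8 proves the law for almost every nominal parameter. Theorem 9 is the central result. For a single input, it gives an explicit necessary and sufficient condition for quadratic growth at an *arbitrary measurable* extremal. At a unique optimum that satisfies this condition, with one input or several commuting ones, Theorems 10 and 11 give the quadratic law and the exact value of detection.

Several tools are borrowed. The integrated input is due to Goh [1966], and the tangent problem follows the pattern of Bonnans and Shapiro [2000]. The use of semiconcavity is classical (Cannarsa and Sinestrari [2004]). Dual computations of curvature terms appear in Christof and Meyer [2019] and Wachsmuth and Wachsmuth [2022]. The key step here is Lemma 7: whatever the zero set of the switching function, finite sums of impulses placed in that set capture all second-order effects, apart from one pointwise condition.

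Section 2 formulates the problem and states the lemmas, which are proved in Appendix A. Section 3 contains the theorems, Section 4 gives examples, and Section 5 concludes.

## 2. DYNAMIC OPTIMIZATION UNDER UNCERTAINTY

### 2.1 Problem Formulation and Optimality Conditions

For $\theta$ in an open set $\Theta\subset\mathbb R^{n_\theta}$, consider

$$
\begin{aligned}
\min_{u}\quad & J(u,\theta)=G_0(x(T),\theta)\\
\text{s.t.}\quad & \dot x=f(t,x,\theta)+\sum_{i=1}^m g_i(t,x,\theta)u_i,\quad x(0)=x_0,\\
& |u_i(t)|\le 1,\qquad G_j(x(T),\theta)\le0,\quad j=1,\dots,n_G .
\end{aligned}\tag{1}
$$

The data are smooth and the inputs are measurable. All trajectories are assumed to exist on $[0,T]$ and to be bounded, uniformly in $u$ and locally uniformly in $\theta$. For a single input, smooth state-dependent bounds $u_{\min}<u_{\max}$ reduce to (1) by rescaling.

Write $G_j[u,\theta]=G_j(x(T),\theta)$. The input set is weakly\* compact, and these functions are continuous on it. Hence the optimal cost $V(\theta)$ is attained whenever (1) is feasible.

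Fix a nominal parameter $\theta_0$ and a feasible input $u^*$, with state $x^*$, cost $J^*$ and active terminal set $\mathcal A^*$. Put $v=u-u^*$ and $\eta=|\theta-\theta_0|$. Linearization and Gronwall's inequality give, for $j=0,\dots,n_G$,

$$
G_j[u,\theta]=G_j[u^*,\theta_0]+\int_0^T d_j^Tv\,dt+e_j^T(\theta-\theta_0)+O(\|v\|_{L^1}^2+\eta^2).\tag{2}
$$

Here $d_{ji}=p_j^Tg_i$ along $x^*$, and $p_j$ is the adjoint with final value $\nabla_xG_j$. The remainder, the vectors $e_j$ and the Lipschitz constants of the $d_j$ are bounded uniformly in $u^*$ and locally uniformly in $\theta_0$. Moreover, $d_j$ converges uniformly when $u^*$ converges weakly\* and $\theta_0$ converges.

Let $E_i^\pm$ be the closed set of times of which every neighborhood contains a set of positive measure where $u_i^*\ne\pm1$. Thus input $i$ can be raised near $E_i^+$ and lowered near $E_i^-$. The *adjustable times* are

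$$N_i=E_i^+\cap E_i^- .$$

Outside $N_i$, the input is locally equal to one bound. An *arc* of $u_i^*$ is a maximal interval on which $u_i^*=1$, or $u_i^*=-1$, or $|u_i^*|<1$, almost everywhere. If $[0,T]$ consists of finitely many arcs, $N_i$ is the union of the junction times and the closed interior arcs.

The counterpart of linear independence of the active constraints is:

**(CQ)** The vectors $(d_{ji}(t))_{j\in\mathcal A^*}$, with $i=1,\dots,m$ and $t\in N_i$, span $\mathbb R^{\mathcal A^*}$.

Under (CQ), fix pairs $(i_k,\tau_k)$ with $\tau_k\in N_{i_k}$ whose vectors form an invertible matrix $M$. These pairs are called *handles*.

The input $u^*$ is an *extremal* if there are multipliers $\lambda_j\ge0$, vanishing outside $\mathcal A^*$, such that

$$
\sigma=d_0+\sum_{j\ge1}\lambda_jd_j,\qquad u_i^*=-\operatorname{sgn}\sigma_i\ \text{ wherever }\sigma_i\neq0.\tag{3}
$$

Then $\sigma_iv_i\ge0$ for every input $u$, and $\pm\sigma_i\ge0$ on $E_i^\pm$. In particular, $N_i\subset Z_i:=\{\sigma_i=0\}$. The same inclusion holds for an abnormal multiplier, which (CQ) therefore excludes. By Pontryagin's principle, every optimal input satisfying (CQ) is an extremal.

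The terminal constraints in $\mathcal I^*=\{j:\lambda_j>0\}$ are strictly active, and those in $\mathcal J^*=\mathcal A^*\setminus\mathcal I^*$ are marginally active. Likewise, the times in $Z_i\setminus N_i$ are called *marginal*.

With $\gamma=e_0+\sum\lambda_je_j$, (2) yields

$$
\Delta(u,\theta):=J(u,\theta)-J^*-\gamma^T(\theta-\theta_0)
=-\sum_{j\ge1}\lambda_jG_j[u,\theta]+\int_0^T\sigma^Tv\,dt+O(\|v\|_{L^1}^2+\eta^2).\tag{4}
$$

### 2.2 Input Adaptation and Optimality Loss

Let $u^*$ be an extremal. A mass $a\ne0$ is *admissible* at $(i,\tau)$ if $\tau\in Z_i\cap E_i^{\operatorname{sgn}a}$. Both signs are admissible at an adjustable time, and exactly one at a marginal time.

The *needle* of mass $a$ is the variation

$$v_i=\vartheta\,(\operatorname{sgn}a-u_i^*)\quad\text{on }[\tau-r,\tau+r]\cap[0,T],$$

equal to zero elsewhere, where $r$ is the least radius for which $\int v_i=a$. Here $\vartheta=1$ if $|u_i^*|=1$ almost everywhere near $\tau$, and $\vartheta=1/2$ otherwise. The needle of mass zero is zero.

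*Lemma 1.* (Needles). For small admissible $a$, the needle exists, respects the input bounds and depends continuously on $a$ in $L^1$. Its radius tends to zero with $a$. If $\Lambda$ is a Lipschitz constant of $\sigma_i$ on its interval, then

$$|\sigma_i|\le\Lambda|a|\ \text{ wherever }v_i\ne0,\qquad 0\le\int\sigma_iv_i\,dt\le\Lambda a^2 .$$

If $u_i^*$ has finitely many arcs and $\tau\in N_i$, small needles do not change the sequence of arcs.

*Definition 2.* (Conserving input and optimality loss). An input $\hat u$ that is feasible for $\theta$ is *$K$-conserving* if

- $G_j[\hat u,\theta]=0$ for all $j\in\mathcal I^*$;
- $\hat u_i=u_i^*$ wherever $|\sigma_i|>K\eta$;
- $\|\hat u-u^*\|_{L^1}\le K\eta$.

The *optimality loss* of a feasible input is $\delta J(\hat u)=J(\hat u,\theta)-V(\theta)$.

Shifting finitely many junction times by $O(\eta)$ and changing interior arcs by $O(\eta)$ meets the last two requirements. By (4), every $K$-conserving input satisfies

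$$\Delta(\hat u,\theta)=O(\eta^2).\tag{5}$$

*Lemma 3.* (Existence of conserving inputs). Let $u^*$ be optimal for $\theta_0$ and satisfy (CQ).

(a) For some $K$ and all $\theta$ near $\theta_0$, needles at the handles produce a $K$-conserving input.

(b) Let $u_n$ be optimal for $\theta_n$, with $u_n\to u^*$ weakly\* and $\theta_n\to\theta_0$, and let $\theta_n'\to\theta_0$. For large $n$, the inputs $u_n$ are extremals with bounded multipliers. Relative to the nominal pair $(u_n,\theta_n)$, there is a $K$-conserving input for $\theta_n'$, with $K$ independent of $n$.

### 2.3 Second-Order Condition

In this subsection and in Sections 3.2 and 3.3, $u^*$ is an extremal satisfying (CQ). The variations are $\theta=\theta_0+\eta\,\xi^\theta$, with a fixed unit vector $\xi^\theta$ and $\eta\ge0$, and $\eta$ replaces $\theta$ as an argument. The dynamics are assumed to have the form

$$\dot x=f(t,x,\eta)+\big(B+\eta D(t,x,\eta)\big)u,\qquad B\text{ constant}.\tag{6}$$

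This covers all systems whose nominal input fields are complete and commute. Indeed, let $\Gamma(t,w,\chi)$ be the point reached from $\chi$ by following these fields for times $w_1,\dots,w_m$. Setting $x=\Gamma(t,w,\chi)$, $\dot w=u$, $w(0)=0$ gives (6) for the state $(\chi,w)$. If the fields are complete and commute for every $\eta$, the $\eta$-dependent flows give $D\equiv0$. In particular, *every single-input problem (1) has the form (6) with $D\equiv0$*, since $g_1$ can be cut off outside a compact set.

Let $\ell=G_0+\sum\lambda_jG_j$, let $p$ be the corresponding adjoint, and put $H=p(t)^Tf(t,x,\eta)$. Derivatives are evaluated along $x^*$ at $\eta=0$. Then $\sigma=B^Tp$ has a Lipschitz derivative, and

$$\ddot\sigma=\omega-Ru^*,\qquad R=B^TH_{xx}B,\tag{7}$$

where $\omega$ and $R$ are Lipschitz functions of time.

Variations are measured in the Hilbert space $\mathbb Y=L^2(0,T;\mathbb R^m)\times\mathbb R^m$, with

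$$\|(y,h)\|^2=\int_0^T|y|^2dt+|h|^2 .$$

A variation $v$ is identified with $y(t)=\int_0^tv$ and $h=y(T)$. On the input set, convergence in this norm is weak\* convergence. For $Y=(y,h)$ and $s\in\mathbb R$, define

$$z=\zeta+By,\qquad z_T=\zeta(T)+Bh,\qquad\dot\zeta=f_xz+sf_\eta,\qquad\zeta(0)=0,$$

$$L_j(Y,s)=\partial_xG_j\,z_T+s\,\partial_\eta G_j,\qquad
\Omega(Y,s)=\tfrac12\ell''(z_T,s)^2+\tfrac12\int_0^TH''(z,s)^2dt,$$

where the Hessians are taken in $(x,\eta)$. The map $y\mapsto\zeta$ is compact. Hence

$$\Omega(W_n,0)=\tfrac12\int_0^Tw_n^TRw_n\,dt+o(1)\quad\text{if } W_n=(w_n,h_n)\rightharpoonup0.\tag{8}$$

A *train* $\mu$ is a finite sum of impulses, with admissible masses $a_{i,\tau}$ at pairs $(i,\tau)$. It is identified with $y(t)=\mu([0,t])$ and $h=\mu([0,T])$. Trains form a convex cone in $\mathbb Y$. Set

$$\kappa(\mu)=\tfrac14\sum_{i,\tau}|\dot\sigma_i(\tau)|\,a_{i,\tau}^2,\qquad Q(\mu,s)=\Omega(\mu,s)+\kappa(\mu).$$

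A *watch set* $\mathcal T=(\mathcal T_i)$ consists of closed sets with $N_i\subset\mathcal T_i\subset[0,T]$. It describes where an adaptation scheme may act. A sequence or family of inputs is *confined to $\mathcal T$* if, on every compact set disjoint from $\mathcal T_i$, its $i$th component eventually equals $u_i^*$.

Let $\mathcal C_{\mathcal T}(s)$ be the set of trains supported in $\mathcal T$ such that

$$L_j(\mu,s)=0\ \ (j\in\mathcal I^*),\qquad L_j(\mu,s)\le0\ \ (j\in\mathcal J^*).$$

The subscript is omitted when all $\mathcal T_i=[0,T]$. Impulses of masses $\alpha$ at the handles add $M\alpha$ to $(L_j)_{j\in\mathcal A^*}$, so these sets are nonempty. Finally, let

$$F_i=\{t\in N_i:\dot\sigma_i(t)=0\}.$$

*Definition 4.* (Second-order condition). Condition (SO) consists of:

**(SO1)** There is $c>0$ with $Q(\mu,0)\ge c\|\mu\|^2$ for all $\mu\in\mathcal C(0)$.

**(SO2)** For every $t$, the principal submatrix of $R(t)$ indexed by $\{i:t\in F_i\}$ is positive definite or empty.

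*Lemma 5.* (Expansion). As $\varrho=\|v\|+\eta\to0$,

$$G_j[u,\eta]=G_j[u^*,0]+L_j(v,\eta)+O(\varrho^2)+\{O(\eta)\},$$

$$\Delta(u,\eta)=-\sum_{j\ge1}\lambda_jG_j[u,\eta]+\int_0^T\sigma^Tv\,dt+\Omega(v,\eta)+o(\varrho^2)+\{O(\eta\varrho)\}.$$

The terms in braces are absent if $D\equiv0$.

In the next two lemmas, either $s=0$, or $s=1$ and $D\equiv0$.

*Lemma 6.* (Trains can be realized). Let $\mu\in\mathcal C(s)$. For small $\varepsilon>0$, needles at the pairs of $\mu$ and at the handles produce an input $u_\varepsilon$ that is feasible for $\eta=s\varepsilon$, with

$$(u_\varepsilon-u^*)/\varepsilon\to\mu\ \text{ in }\mathbb Y,\qquad\Delta(u_\varepsilon,s\varepsilon)/\varepsilon^2\to Q(\mu,s).$$

*Lemma 7.* (Trains suffice). Assume (SO2). Let the inputs $u_n=u^*+v_n$ be feasible for $\eta_n$ and confined to $\mathcal T$. Suppose that, for some $\varepsilon_n\to0^+$,

$$\eta_n/\varepsilon_n\to s,\qquad v_n/\varepsilon_n\rightharpoonup Y,\qquad\Delta(u_n,\eta_n)/\varepsilon_n^2\to\bar\Delta\in\mathbb R .$$

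Then there are $\mu_l\in\mathcal C_{\mathcal T}(s)$ with $\mu_l\to Y$ and $\limsup Q(\mu_l,s)\le\bar\Delta$. The inequality can be made strict if $v_n/\varepsilon_n$ does not converge strongly.

## 3. OPTIMALITY LOSS WHEN THE ARC SEQUENCE CHANGES

### 3.1 Optimality Loss at Almost Every Nominal Parameter

The first result concerns the general problem (1). It allows noncommuting inputs, multiple optima, chattering and singular arcs of any order.

*Theorem 8.* Suppose that, for every $\theta\in\Theta$, problem (1) is feasible and all its optimal inputs satisfy (CQ). Then, for almost every $\theta_0\in\Theta$, every optimal $u^*$ and every $K$, all $K$-conserving inputs satisfy $\delta J=O(\eta^2)$.

Proof: By Lemma 3(a) and (5), $V$ is upper semicontinuous. We claim that every $\bar\theta$ has a surrounding ball and a constant $C$ such that

$$V(\theta')\le V(\theta)+\gamma^T(\theta'-\theta)+C|\theta'-\theta|^2\tag{9}$$

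for all $\theta,\theta'$ in the ball and for the vector $\gamma$ of any optimal input at $\theta$.

Otherwise there are $\theta_n,\theta_n'\to\bar\theta$ and optimal inputs $u_n$ at $\theta_n$ that violate (9) with $C=n$. A subsequence of $u_n$ converges weakly\*. Its limit is feasible for $\bar\theta$, and it is optimal by upper semicontinuity. Lemma 3(b) and the uniformity of (2) then give (9) along this subsequence with a fixed $C$, a contradiction.

By (9), $V-C|\theta|^2$ has a supporting affine majorant at each point of the ball, so it is concave there. By Alexandrov's theorem, $V$ has a second-order expansion at almost every $\theta_0$. At such a point, (9) forces $\gamma=\nabla V(\theta_0)$ for every optimal input. Thus $V(\theta)=J^*+\gamma^T(\theta-\theta_0)+O(\eta^2)$, and (5) completes the proof. $\square$

### 3.2 Optimality Loss at a Given Nominal Parameter

The parameters at which the arc sequence changes may belong to the exceptional set of Theorem 8. A test for a given nominal solution is therefore needed. We say that *quadratic growth* holds if, for some $c>0$,

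$$J(u,0)\ge J^*+c\|u-u^*\|^2\tag{10}$$

for all nominally feasible $u$ with $\|u-u^*\|$ small.

*Theorem 9.* Let $u^*$ be an extremal satisfying (CQ), with dynamics (6). Then (SO) implies quadratic growth, and quadratic growth implies (SO1). For a single input, quadratic growth holds if and only if (SO) holds.

Proof:

Step 1: (Sufficiency). We show that, under (SO), no sequence of inputs $u_n$, feasible for $\eta_n$, can satisfy

$$0<\varepsilon_n:=\|v_n\|\to0,\qquad\eta_n=o(\varepsilon_n),\qquad\limsup\Delta(u_n,\eta_n)/\varepsilon_n^2\le0.\tag{11}$$

The case $\eta_n=0$ gives (10).

By Lemma 5, the last ratio is bounded below. Along a subsequence it tends to some $\bar\Delta\le0$, and $v_n/\varepsilon_n\rightharpoonup Y$. Lemma 7 and (SO1) give $c\|Y\|^2\le\bar\Delta$, so $Y=0$. The vectors $v_n/\varepsilon_n$ have norm one, so they do not converge strongly. The strict inequality in Lemma 7 now gives $\bar\Delta>0$, a contradiction.

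Step 2: (Necessity of (SO1)). Insert the inputs of Lemma 6, with $s=0$, into (10), and divide by $\varepsilon^2$.

For the remaining steps let $m=1$, assume (10), and fix $t_0\in F_1$. We must show that $R(t_0)>0$.

Step 3: (Non-isolated zero). Suppose that $\sigma$ has zeros $t_n\to t_0$ with $t_n\ne t_0$. Almost everywhere, $u^*\dot\sigma=-\frac{d}{dt}|\sigma|$. Also $\sigma(t)=O(|t-t_0|^2)$. Multiplying (7) by $\dot\sigma$ and integrating by parts gives

$$\tfrac12\dot\sigma(t_n)^2=-\int_{t_0}^{t_n}\big(\dot\omega\,\sigma+\dot R\,|\sigma|\big)dt=O(|t_n-t_0|^3).$$

Consider the trains

$$\mu_n=\pm|t_n-t_0|^{-1/2}(\delta_{t_n}-\delta_{t_0}),$$

with the sign that is admissible at $t_n$. They have norm one and converge weakly to zero. Moreover,

$$\kappa(\mu_n)=\frac{|\dot\sigma(t_n)|}{4|t_n-t_0|}\to0 .$$

Since $L_j(\mu_n,0)\to0$, adding impulses of mass $o(1)$ at the handles puts $\mu_n$ in $\mathcal C(0)$. By (8), $Q(\mu_n,0)\to R(t_0)/2$. Hence (SO1) gives $R(t_0)>0$.

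Step 4: (Isolated zero). Otherwise, since $t_0\in N_1$, the time $t_0$ lies in $(0,T)$ and $\sigma$ changes sign there. By (7), $\ddot\sigma$ tends to $(\omega+R)(t_0)$ on the side where $\sigma>0$, and to $(\omega-R)(t_0)$ on the other side. Since $\dot\sigma(t_0)=0$, it follows that $R(t_0)\ge|\omega(t_0)|$.

Suppose that $R(t_0)=0$. Then $\sigma=o(|t-t_0|^2)$. Let $w=-2u^*$ on $[t_0-r,t_0+r]$ and $w=0$ elsewhere, and put $\varepsilon^2=\|w\|^2=8r^3/3$. As $r\to0$,

$$w/\varepsilon\rightharpoonup0,\qquad\int\sigma w\,dt=o(\varepsilon^2),\qquad\Omega(w,0)=o(\varepsilon^2).$$

Let $v$ be the average of $w$ and of the sum of the needles of masses $\varepsilon\alpha_k$ at the handles. By convexity, $u^*+v$ respects the bounds. By Lemma 5, the active terminal constraints take the values $\varepsilon(M\alpha/2+o(1))$, uniformly for $|\alpha|\le1$. Brouwer's theorem provides $\alpha=o(1)$ for which they vanish.

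The resulting input is feasible, with $\|v\|/\varepsilon\to1/2$. Lemmas 1 and 5 give $J-J^*=o(\varepsilon^2)$, which contradicts (10). $\square$

**Remark:** For a bang-bang input whose switching function has only simple zeros in $(0,T)$ and none at the endpoints, $F_i$ is empty. Trains are then shifts of the switching times, and (SO1) is the classical finite-dimensional test. For a totally singular input, $\kappa=0$, trains are dense in $\mathbb Y$, and (SO1) is coercivity of Goh's form. Theorem 9 joins these two cases. It also covers tangential zeros, saturating singular arcs and infinitely many arcs.

*Theorem 10.* Let $u^*$ be the unique optimal input at $\eta=0$ and satisfy (CQ), with dynamics (6).

(a) Under (SO), every perturbed optimal input satisfies $\|\tilde u-u^*\|=O(\eta)$. For every $K$, all $K$-conserving inputs satisfy $\delta J=O(\eta^2)$.

(b) For a single input, (SO) is equivalent to the following property. There is $C>0$ such that, whenever a smooth price term $\int_0^T\psi u\,dt$ is added to the nominal cost, the loss from retaining $u^*$ is at most

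$$C\Big(\psi(T)^2+\int_0^T\dot\psi^2dt\Big).$$

Proof: (a) By Lemma 3(a) and (5), $\Delta(\tilde u,\eta)\le O(\eta^2)$. Every cluster point of $\tilde u$ as $\eta\to0$ is therefore nominally optimal, so $\tilde u\to u^*$. If $\|\tilde u-u^*\|/\eta$ were unbounded, some sequence would satisfy (11). Hence $\|\tilde u-u^*\|=O(\eta)$.

For feasible inputs, the first two terms in the expansion of $\Delta$ in Lemma 5 are nonnegative. Thus $\Delta(\tilde u,\eta)\ge-O(\eta^2)$. Together with (5), this gives $\delta J(\hat u)=\Delta(\hat u,\eta)-\Delta(\tilde u,\eta)=O(\eta^2)$.

(b) By uniqueness and compactness, local quadratic growth extends to all feasible inputs, with a smaller $c$. Next,

$$\int_0^T\psi v\,dt=\psi(T)y(T)-\int_0^T\dot\psi\,y\,dt .$$

The expression in parentheses in (b) is therefore the squared norm $\|\psi\|_*^2$ of this functional on $\mathbb Y$. Smooth $\psi$ are dense in the dual space.

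Global growth bounds the loss by $\sup_v(\|\psi\|_*\|v\|-c\|v\|^2)\le\|\psi\|_*^2/(4c)$. Conversely, the stated property gives $J(u,0)-J^*\ge-\int\psi v\,dt-C\|\psi\|_*^2$ for all smooth $\psi$. The supremum of the right side is $\|v\|^2/(4C)$. Theorem 9 now gives the equivalence. $\square$

### 3.3 Exact Value of Detection

Define the values of the tangent problems

$$q_{\mathcal T}=\inf_{\mu\in\mathcal C_{\mathcal T}(1)}Q(\mu,1),\qquad q=\inf_{\mu\in\mathcal C(1)}Q(\mu,1).$$

They involve only derivatives along the nominal solution.

*Theorem 11.* Let $u^*$ be the unique nominal optimal input and satisfy (CQ) and (SO), with dynamics (6) and $D\equiv0$. Then $q$ and $q_{\mathcal T}$ are finite, and

$$V(\eta)=J^*+\eta\,\gamma^T\xi^\theta+q\,\eta^2+o(\eta^2).$$

Every family of feasible inputs $\hat u_\eta$ confined to a watch set $\mathcal T$ satisfies

$$\liminf_{\eta\to0^+}\ \delta J(\hat u_\eta)/\eta^2\ \ge\ q_{\mathcal T}-q,$$

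and for some such family the ratio converges to $q_{\mathcal T}-q$. If $u^*$ has finitely many arcs and $\mathcal T=N:=(N_i)$, that family can be chosen with the nominal sequence of arcs for each input.

Proof: The proof of Theorem 10 shows that $\Delta\ge-O(\eta^2)$ for all feasible inputs. By Lemma 6, $Q(\cdot,1)$ is thus bounded below on the nonempty set $\mathcal C_{\mathcal T}(1)$.

Consider a confined family, and a sequence $\eta_n\to0$ along which $\Delta/\eta_n^2$ has a finite limit. As in Theorem 10(a), the inputs converge to $u^*$ and $\|v_n\|=O(\eta_n)$. Apply Lemma 7 to a weakly convergent subsequence, with $\varepsilon_n=\eta_n$. It shows that the limit is at least $q_{\mathcal T}$.

Conversely, choose $\mu_l\in\mathcal C_{\mathcal T}(1)$ with $Q(\mu_l,1)\to q_{\mathcal T}$. By Lemma 6, there are $\bar\eta_l\downarrow0$ with the following property: for $\eta\le\bar\eta_l$, the realization of $\mu_l$ satisfies $\Delta/\eta^2\le Q(\mu_l,1)+1/l$ and differs from $u^*$ only within distance $1/l$ of $\mathcal T$. Using it for $\bar\eta_{l+1}<\eta\le\bar\eta_l$ gives a confined family with $\Delta/\eta^2\to q_{\mathcal T}$. If the arcs are finite in number and $\mathcal T=N$, Lemma 1 shows that the sequence of arcs is preserved when the $\bar\eta_l$ are small enough.

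Taking all $\mathcal T_i=[0,T]$ gives the expansion of $V$. Subtraction gives the statements about $\delta J$. $\square$

**Remark:** Any scheme that retains a finite nominal sequence, with junction times tending to the nominal ones, is confined to $N$. The value of detection is therefore

$$(q_N-q)\,\eta^2+o(\eta^2).$$

If there are no marginal times, then $q_N=q$, and detection is worth only $o(\eta^2)$, whatever happens to the optimal sequence. If there are finitely many arcs and marginal times, it suffices to provide off-line one additional bang arc, of nominal length zero, at each marginal time. The needles of Lemma 6 stay within this augmented sequence, so its best adjustment loses $o(\eta^2)$.

## 4. ILLUSTRATIVE EXAMPLES

All initial states are zero. Running costs are brought into the form (1) by adding a state.

### 4.1 Appearance of a New Arc

Let $T=2$, $\dot x=u+1$, $\beta\ge0$ and

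$$J=\tfrac\beta2x(2)^2+\int_0^2\big((t-1)^2-\eta\big)(u+1)\,dt .$$

Integration by parts gives (6) with $D\equiv0$. The nominal optimum is $u^*=-1$, with $\sigma=(t-1)^2$. There are no adjustable times, and $t=1$ is the only marginal time. For $a\ge0$,

$$Q(a\delta_1,s)=\tfrac\beta2a^2-sa .$$

If $\beta>0$, then (SO) holds, $q_N=0$ and $q=-1/(2\beta)$. Missing the new arc costs $\eta^2/(2\beta)+o(\eta^2)$.

If $\beta=0$, (SO1) fails. The optimum is still unique for every $\eta$: it equals $+1$ exactly where $|t-1|<\sqrt\eta$. Retaining $u^*$ now costs $\frac83\eta^{3/2}$ for $\eta\le1$. Uniqueness therefore cannot replace (SO) in Theorem 10(a).

### 4.2 Unbounded Number of New Arcs

Let $\dot x_1=u_1$, $\dot x_2=u_2$ and

$$J=|x(T)|^2+\int_0^T\big(|x|^2+\eta(x_1u_2-x_2u_1)\big)dt .$$

The nominal optimum $u^*=0$ is a single interior arc. Here $\sigma\equiv0$, $R=2I$ and $Q(\mu,0)=\|\mu\|^2$. Theorem 10(a) applies, although the perturbed inputs do not commute.

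The integrand is at least $|x|^2-\sqrt2\,\eta|x|\ge-\eta^2/2$. On a circle of radius $\eta/2$, traversed clockwise at unit speed, it equals $-\eta^2/4$. Reaching this circle and returning to the origin costs $O(\eta^3)$. Hence

$$\tfrac T4\eta^2-O(\eta^3)\le\delta J(u^*)\le\tfrac T2\eta^2 .$$

Suppose that a perturbed optimum splits $[0,T]$ into $n$ intervals, on each of which both inputs keep their type. Its switching functions satisfy $\dot\sigma_1=-2x_1-2\eta u_2$ and $\dot\sigma_2=-2x_2+2\eta u_1$.

Where both inputs are interior, these derivatives vanish, and so does the integrand. On an interval where one input is at a bound, the state spends at most time $2\sqrt2\,\eta$ in the disc $|x|<\sqrt2\,\eta$. Each interval thus lowers the cost by at most $\sqrt2\,\eta^3$, and

$$n\ge\frac{T}{4\sqrt2\,\eta}-O(1).$$

The number of optimal arcs diverges as $\eta\to0$, yet ignoring all of them costs only $O(\eta^2)$.

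## 5. CONCLUSIONS

For input-affine problems with input bounds and terminal constraints satisfying (CQ), the quadratic loss law does not depend on a stable sequence of arcs. It holds at almost every nominal parameter. With commuting nominal inputs, it also holds at every unique optimum that satisfies (SO). For a single input, (SO) is exactly the condition for quadratic growth.

At such an optimum, and when the perturbed inputs also commute, detection gains $(q_N-q)\eta^2+o(\eta^2)$. A gain of order $\eta^2$ can arise only from marginal times, and these can be read from the nominal switching function before the plant is operated.

Pure state path constraints have not been treated. For several inputs, (SO2) has been proved sufficient together with (SO1), but not necessary. Singular arcs with $R=0$ and noncommuting nominal inputs are covered only by Theorem 8.

## Appendix A. PROOF OF LEMMAS

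**Proof of Lemma 1:** Take $a>0$; the other sign is symmetric. Since $\tau\in E_i^+$, the mass available within radius $r$ is positive for every $r>0$. It is also continuous and nondecreasing in $r$. Hence the needle exists for small $a$, and $r\to0$ with $a$.

The new input is a convex combination of $u_i^*$ and $1$, so it respects the bounds. Needles of one sign are ordered pointwise, so their $L^1$ distance is the difference of their masses.

Suppose that $v_i(t)\ne0$ and $\sigma_i(t)\ne0$. Then $\sigma_i(t)>0$. Let $t'$ be the zero of $\sigma_i$ between $t$ and $\tau$ that is closest to $t$. Between $t'$ and $t$ we have $u_i^*=-1$ and $v_i\ge1$. Therefore $|t-t'|\le a$ and $\sigma_i(t)\le\Lambda a$. Integration gives the second estimate.

Now let the arcs be finite in number and $\tau\in N_i$. At a junction of two bang arcs, $\vartheta=1$ and the needle moves the junction. At a point of a closed interior arc, $\vartheta=1/2$. Interior values then remain interior, and at most an adjacent part of a bang arc becomes interior. $\square$

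**Proof of Lemma 3:** We prove (b). Let $I$ be an interval that is a neighborhood of $\tau_k$ in $[0,T]$, and write $i=i_k$. Weak\* convergence gives

$$\int_I(1\mp u_{n,i})\,dt\to\int_I(1\mp u_i^*)\,dt>0.\tag{A.1}$$

For large $n$, $u_{n,i}$ is thus not equal to a single bound on $I$. By connectedness, $I$ contains an adjustable time of $u_{n,i}$. Hence there are adjustable times $\tau_k^n\to\tau_k$.

The corresponding matrices $M_n$, with rows indexed by $\mathcal A^*$, tend to $M$. The active set of $u_n$ is eventually contained in $\mathcal A^*$, so $u_n$ satisfies (CQ) and is an extremal. Its switching function vanishes at the pairs $(i_k,\tau_k^n)$. This is a linear system for the multipliers, with matrix $M_n^T$ and a bounded right side. The multipliers are therefore bounded, and the switching functions have a common Lipschitz constant.

Put $\eta_n=|\theta_n'-\theta_n|$, which may be assumed positive. Let $\hat u_n(\alpha)$ be obtained from $u_n$ by needles of masses $\eta_n\alpha_k$ at $(i_k,\tau_k^n)$. By (A.1), these needles exist for large $n$ and their radii tend to zero, uniformly for bounded $\alpha$. In particular, needles of the same input do not overlap. By (2),

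$$P_n(\alpha):=\eta_n^{-1}\big(G_j[\hat u_n(\alpha),\theta_n']-G_j[u_n,\theta_n]\big)_{j\in\mathcal A^*}=M\alpha+b_n+o(1),$$

uniformly for bounded $\alpha$, with $b_n$ bounded.

For large $n$, the continuous map $\alpha\mapsto\alpha-M^{-1}P_n(\alpha)$ sends a fixed, sufficiently large ball into itself. At a Brouwer fixed point, all constraints in $\mathcal A^*$ keep their values. The others remain inactive by continuity. Lemma 1 gives the last two requirements of Definition 2, with $K$ independent of $n$.

For (a), apply this construction with $u_n=u^*$, $\theta_n=\theta_0$ and $\tau_k^n=\tau_k$, along arbitrary sequences $\theta_n'\to\theta_0$. $\square$

**Proof of Lemma 5:** Let $\delta=x-x^*$. The function $\delta-By$ vanishes at $t=0$ and has derivative $f(t,x,\eta)-f(t,x^*,0)+\eta Du$. Gronwall's inequality gives $\|\delta-By\|_\infty=O(\varrho)$. Hence

$$\|\delta\|_{L^2}+|\delta(T)|=O(\varrho).$$

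Since $y$ has a fixed Lipschitz constant, also $\|\delta\|_\infty\to0$.

The derivative of $\delta-z$ is $f_x(\delta-z)+O(|\delta|^2+\eta^2)+\eta Du$. Thus $\|\delta-z\|_\infty=O(\varrho^2)+\{O(\eta)\}$, which gives the expansion of $G_j$.

The adjoint equation gives

$$p(T)^T\delta(T)=\int_0^T\big(H(t,x,\eta)-H(t,x^*,0)-H_x\delta+\sigma^Tv+\eta\,p^TD(t,x,\eta)u\big)dt .$$

Expand $H$ to second order. The integrated remainder is $O((\|\delta\|_\infty+\eta)\varrho^2)=o(\varrho^2)$.

In the last term, replacing $D(t,x,\eta)$ by $D(t,x^*,0)$ causes an error $O(\eta\varrho)$. The function $p^TD(t,x^*,0)$ is Lipschitz in time. Integration by parts therefore shows that replacing $u$ by $u^*$ causes a further error $O(\eta\|v\|)$.

Insert the result into the second-order expansion of $\ell(x(T),\eta)=J+\sum\lambda_jG_j$, and replace $\delta$ by $z$ in the quadratic terms. The term linear in $\eta$ does not depend on $u$, so it equals $\eta\,\gamma^T\xi^\theta$ by (4). $\square$

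**Proof of Lemma 6:** For $|\alpha|\le1$, let $\mu_\alpha$ be $\mu$ plus impulses of masses $\alpha_k$ at the handles, with masses at the same pair added together. Replace each impulse of mass $a$ by the needle of mass $\varepsilon a$, and call the sum $v_{\varepsilon,\alpha}$.

For small $\varepsilon$, needles of the same input have disjoint supports. These supports shrink to points, so $v_{\varepsilon,\alpha}/\varepsilon\to\mu_\alpha$ in $\mathbb Y$, uniformly in $\alpha$. By Lemma 5,

$$\big(\varepsilon^{-1}G_j[u^*+v_{\varepsilon,\alpha},s\varepsilon]-L_j(\mu,s)\big)_{j\in\mathcal A^*}=M\alpha+o(1).$$

Brouwer's theorem gives a zero $\alpha_\varepsilon\to0$. The resulting input is feasible and keeps $\mathcal I^*$ active.

If $\dot\sigma_i(\tau)=0$, Lemma 1 shows that the needle at $(i,\tau)$ contributes $o(\varepsilon^2)$ to $\int\sigma^Tv\,dt$. If $\dot\sigma_i(\tau)\ne0$, the needle has modulus $2$ on an interval of length $\varepsilon|a|/2$ adjacent to $\tau$. It then contributes $\frac14|\dot\sigma_i(\tau)|a^2\varepsilon^2+o(\varepsilon^2)$. Hence $\varepsilon^{-2}\int\sigma^Tv\,dt\to\kappa(\mu)$, and Lemma 5 gives the limit of $\Delta/\varepsilon^2$. $\square$

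**Proof of Lemma 7:** Put $W_n=(w_n,h_n)=v_n/\varepsilon_n-Y$. Pass to a subsequence along which $\|W_n\|\to b$, with $b>0$ if the convergence is not strong.

Step 1: (Bounds). In the expansion of $\Delta/\varepsilon_n^2$ from Lemma 5, the $\Omega$ term is bounded and the first two terms are nonnegative. These two terms are therefore bounded. Along a further subsequence,

$$\varepsilon_n^{-2}\int_0^T\sigma^Tv_n\,dt\to k<\infty .$$

Moreover, $G_j[u_n,\eta_n]=O(\varepsilon_n^2)$ for $j\in\mathcal I^*$. The expansion of $G_j$ then gives $L_j(Y,s)=0$ on $\mathcal I^*$ and $L_j(Y,s)\le0$ on $\mathcal J^*$.

Step 2: (Approximation by trains). Set $\kappa=+\infty$ outside the trains supported in $\mathcal T$. This is a nonnegative convex function on $\mathbb Y$. By the Fenchel–Moreau theorem, its lower semicontinuous hull equals its biconjugate. We show that $\kappa^{**}(Y)\le k$.

Every continuous linear functional on $\mathbb Y$ has the form

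$$\langle\psi,(y,h)\rangle=\psi(T)^Th-\int_0^T\dot\psi^Ty\,dt,\qquad\psi\in H^1(0,T;\mathbb R^m).$$

It equals $\int\psi^Tv\,dt$ on a variation and $\sum a_{i,\tau}\psi_i(\tau)$ on a train. Maximizing over each mass separately gives

$$\kappa^*(\psi)=\sum_{i}\sum_{\pm}\ \sum_{\tau\in Z_i\cap E_i^\pm\cap\mathcal T_i}\frac{(\pm\psi_i(\tau))_+^2}{|\dot\sigma_i(\tau)|},$$

where $0/0=0$ and a positive number divided by zero is $+\infty$.

Fix $\psi$ with $\kappa^*(\psi)<\infty$. For $d>0$, put $\psi_i^d=\operatorname{sgn}(\psi_i)(|\psi_i|-d)_+$. Then $\psi^d\to\psi$ in $H^1$ as $d\to0$. Also,

$$\langle\psi^d,Y\rangle-k=\lim_{n}\ \varepsilon_n^{-2}\sum_i\int_0^T(\varepsilon_n\psi_i^d-\sigma_i)v_{n,i}\,dt.\tag{A.2}$$

Consider the part of the $i$th integral where $v_{n,i}>0$. Up to a null set, it lies in $E_i^+$, where $\sigma_i\ge0$. The integrand can be positive there only on the compact set

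$$S=E_i^+\cap\{\psi_i\ge d\},$$

and only where $\sigma_i=O(\varepsilon_n)$.

Since $\kappa^*(\psi)<\infty$, all points of $S_0=S\cap Z_i\cap\mathcal T_i$ are simple zeros of $\sigma_i$. Being compact and discrete, $S_0$ is finite. Remove from $S$ small open neighborhoods of these points, and call the compact remainder $S'$.

The set $S'\cap Z_i$ is compact and disjoint from $\mathcal T_i$. By confinement, $v_{n,i}$ eventually vanishes on an open neighborhood of it. On the rest of $S'$, $\sigma_i$ has a positive lower bound. For large $n$, positive contributions therefore come only from the neighborhoods of $S_0$.

Near $\tau\in S_0$ we have $v_{n,i}\le2$, and $\sigma_i$ is positive on one side of $\tau$ only. The contribution of this neighborhood is at most

$$\varepsilon_n^{-2}\int_{\{\sigma_i\ge0\}\text{ near }\tau}2(\varepsilon_n\psi_i^d-\sigma_i)_+\,dt\ \longrightarrow\ \frac{\psi_i^d(\tau)^2}{|\dot\sigma_i(\tau)|}\le\frac{(\psi_i(\tau))_+^2}{|\dot\sigma_i(\tau)|}.$$

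The part where $v_{n,i}<0$ is symmetric. Thus (A.2) is at most $\kappa^*(\psi)$. Letting $d\to0$ gives $\langle\psi,Y\rangle-\kappa^*(\psi)\le k$, so $\kappa^{**}(Y)\le k$.

Consequently, there are trains $\mu_l\to Y$, supported in $\mathcal T$, with $\limsup\kappa(\mu_l)\le k$. Add impulses of mass $o(1)$ at the handles so that $L_j(\mu_l,s)=L_j(Y,s)$ for $j\in\mathcal A^*$. Then $\mu_l\in\mathcal C_{\mathcal T}(s)$. The bound on $\kappa$ persists, because $\sqrt\kappa$ is given by a seminorm of the masses.

Step 3: (Strong convergence outside $F_i$). Let $t\notin F_i$, and let $y_{n,i}$ be the primitive of $v_{n,i}$.

If $t\notin N_i$, then $y_{n,i}/\varepsilon_n$ is monotone on a fixed neighborhood of $t$. It is bounded in $L^2$ and at the times $0$ and $T$. Hence it is uniformly bounded on a smaller neighborhood.

If $t\in N_i$, then $|\sigma_i(t')|\ge c_0|t'-t|$ on an interval $I$ around $t$, for some $c_0>0$. Splitting $I$ at distance $\varepsilon_n$ from $t$ gives

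$$\int_I|v_{n,i}|\,dt'\le4\varepsilon_n+\frac1{c_0\varepsilon_n}\int_I\sigma_iv_{n,i}\,dt'=O(\varepsilon_n).$$

In both cases, $y_{n,i}/\varepsilon_n$ is uniformly bounded and has uniformly bounded variation near $t$. Helly's theorem and weak convergence imply that $w_{n,i}\to0$ in $L^2$ near $t$.

Step 4: (Conclusion). By (SO2), each $t$ has a neighborhood on which the submatrix of $R$ indexed by $\{i:t\in F_i\}$ is uniformly positive definite. By Step 3, the other components of $w_n$ tend to zero in $L^2$ near $t$. A finite cover of $[0,T]$, together with $h_n\to0$, gives $\rho>0$ such that

$$\liminf\int_0^Tw_n^TRw_n\,dt\ge\rho b^2 .$$

Since $W_n\rightharpoonup0$,

$$\Omega(v_n/\varepsilon_n,\eta_n/\varepsilon_n)=\Omega(Y,s)+\Omega(W_n,0)+o(1).$$

Lemma 5, (8) and Step 2 now yield

$$\bar\Delta\ \ge\ k+\Omega(Y,s)+\tfrac12\rho b^2\ \ge\ \limsup_lQ(\mu_l,s)+\tfrac12\rho b^2 .\qquad\square$$
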